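# Social learning without independence

Claude

*Autonomous unpublished manuscript*

**Summary.** We study sequential choice with private and common values when tastes and signals may be arbitrarily dependent across agents. States, actions and signals are finite, and common values satisfy the rank condition of Goeree, Palfrey and Rogers (2006). Choices reveal the state whenever the long-run frequencies of tastes and signals are determined by the state, provided these frequencies are rich and informative and tastes do not run against common values. We then drop the assumption that frequencies converge. Let $X_T$ be the distance between the realized frequencies and those of a regular independent model, and let $\kappa$ solve $E(X_T-\kappa)_+=\kappa^2$. The probability of error at date $T$ is at most a constant times $\kappa+1/T$. If no signal excludes a state, $\kappa$ also gives the exact order of the worst long-run error. The worst case is a cascade caused by the mere possibility of a fad.

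**Keywords and Phrases:** Social learning, Information aggregation, Correlated tastes, Aggregate uncertainty.

**JEL Classification Numbers:** C72, D82, D83.

## 1 Introduction

Agents with identical preferences and bounded signals eventually stop learning from one another (Banerjee, 1992; Bikhchandani et al., 1992). Goeree, Palfrey and Rogers (2006), henceforth GPR, showed that diversity of tastes removes this failure. Their theorem assumes that tastes are independent across agents and that signals are independent given the state. Yet the usual applications, such as new products and technologies, are ones where tastes move together. An observer of a run of purchases must then decide whether it reflects quality or fashion.

GPR conjectured that correlation across agents would alter only the speed of learning (their Section 7.1.2). They also conjectured that tastes and signals could have a general joint distribution (their Section 8). Their proof does not cover these cases. With dependence, the public belief about the state no longer summarizes the history. An agent's own taste tells her why others acted as they did, so she need not use a cutpoint rule, and there is no fixed map from today's belief to tomorrow's.

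We determine when dependence is harmless and how much harm it can do. Throughout we keep GPR's finite environment and their rank condition on common values.

First, a law of large numbers can replace independence (Theorem 1). We require the limiting frequencies to have full support, to be informative at every relevant taste, and not to set tastes against common values. The process need not be stationary or mixing, and agents may have any additional private information. In particular, GPR's first conjecture holds for every stationary ergodic process of tastes with a full-support density, drawn independently of the state and the signals.

Second, a single inequality covers every joint distribution of the state, tastes and signals (Theorem 2). Fix an independent model with informative signals and a regular taste density. Let $X_T$ be the largest error that this model makes in predicting the cumulative demands of the first $T$ agents, divided by $T$. Define

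$$\kappa(X)=\inf\{\varepsilon>0:\ E(X-\varepsilon)_+\le\varepsilon^2\}.\tag{1.1}$$

In every equilibrium, an observer of the history misidentifies the state with probability at most $C(\kappa(X_T)+1/T)$. The constant $C$ does not depend on the form of the dependence. This yields explicit rates, for instance for Gaussian tastes with long memory.

Third, the functional $\kappa$ is exact when no signal excludes a state (Theorem 3). For every distribution of a bound $X$ on the long-run prediction error, the worst long-run probability of error is of order $\kappa(X)$. Thus an aggregate shock of size at most $\sigma$ can cost order $\sigma$, one of mean square $\sigma^2$ can cost order $\sigma^{2/3}$, and a large fad of probability $\beta$ can cost order $\sqrt\beta$. In the worst case society enters a permanent cascade, even when the fad does not occur and tastes are in fact independent with full support. Separate examples show that both of GPR's conjectures fail if they are left unrestricted.

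The positive results never solve for equilibrium. They trap the welfare of a large group between two bounds. Its members do at least as well as they would by applying a fixed rule to their signals. They do no better than they would by ignoring their signals and knowing the public belief that follows their choices. If beliefs settle before the state is known, the two bounds conflict. Both bounds depend on tastes and signals only through their frequencies.

Welfare arguments in social learning go back to the improvement principle of Banerjee and Fudenberg (2004) and Acemoglu et al. (2011). Kartik et al. (2024) extend it to general state spaces, and Zhao (2026) to garbled records. These papers assume common preferences and conditionally independent signals. Lobel and Sadler (2016) show that diverse preferences can defeat learning in sparse networks. Our estimates also use the surplus function of discrete choice (McFadden, 1981) and the convex duality between utilities and market shares (Galichon and Salanié, 2022).

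Dependent signals have been studied under common values. Mossel et al. (2020) allow weak dependence when beliefs are unbounded, and Awaya and Krishna (2026) show that herds form with Markov signals. It is also known that uncertainty about the distribution of preferences can obstruct learning (see Bikhchandani et al., 2024). The mechanism is the confounding identified by Smith and Sørensen (2000), and our examples in Section 7 are of this kind. Frick et al. (2020) show that, with a continuum of states, slight *misperception* of that distribution can destroy learning. Our agents are correctly specified, and Theorems 2 and 3 measure what their uncertainty costs. We know of no earlier bound on social learning that holds under arbitrary dependence.

Section 2 sets out the model and Section 3 derives the two welfare bounds. Sections 4, 5 and 6 contain the three main theorems. Section 7 gives the counterexamples and treats agents who see only market shares. Section 8 concludes, and the longer proofs are in the Appendix.

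## 2 The model

Agents $t=1,2,\dots$ choose in turn from $\mathcal A=\{1,\dots,A\}$. The state $\theta$ lies in $\mathcal K=\{1,\dots,K\}$, with $A,K\ge2$. Agent $t$ has a type $z^t=(v^t,s^t)$, consisting of a taste $v^t\in\mathbb R^A$ and a signal $s^t$ in a finite set $\mathcal S$. A *process* is any joint distribution of $(\theta,z^1,z^2,\dots)$. It includes the prior and is common knowledge.

We write $e_k$ for a unit vector. Beliefs and market shares are measured in the $\ell^1$ norm, and payoff vectors in the $\ell^\infty$ norm.

### 2.1 Payoffs and beliefs

Action $a$ pays agent $t$ the amount $v^t_a+\Pi_{a\theta}$. We keep GPR's assumption on the common values.

**Assumption 1.** *The entries of $\Pi$ lie in $(0,1)$, and $\Pi$ is admissible: if $\sum_kx_k=0$ and $\Pi x$ is a constant vector, then $x=0$.*

Agent $t$ observes her type and the history $h^t=(a^1,\dots,a^{t-1})$. In our positive results she may observe anything else as well. In equilibrium each agent maximizes her expected payoff given her information. Equilibria exist by recursion on $t$, and ties may be broken in any way.

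The public belief $P^t=\Pr(\theta=\cdot\mid h^t)$ is a martingale. Its limit $P^\infty$ is the posterior given the entire sequence of actions. For a belief $P$ let $u(P)=1-\max_kP_k$, and put

$$\mathrm{err}_t=E\,u(P^t).$$

This is the probability that an observer of $h^t$ guesses the state incorrectly. Since $u$ is concave, $\mathrm{err}_t$ decreases to a limit $\mathrm{err}_\infty$.

For $y\in\mathbb R^A$, let $w(v,y)=\max_a(v_a+y_a)$, and let $\chi(v,y)$ be the smallest maximizer.

### 2.2 Frequencies

The next two assumptions are used for convergence. Theorem 2 does not need them.

**Assumption 2.** *There are probability measures $\mu_1,\dots,\mu_K$ on types such that, for every bounded continuous $g$,*

$$\frac1T\sum_{t\le T}g(z^t)\to\int g\,d\mu_\theta\quad\text{in probability}.$$

**Assumption 3.** *(a) We have $\mu_k(dv\times\{s\})=f_k(v,s)F(dv)$, where $F$ is an absolutely continuous distribution whose support contains $[0,1]^A$, and $f_k(\cdot,s)$ is continuous on $(0,1)^A$. For $k\ne k'$ and $v\in(0,1)^A$, some $s$ has $f_k(v,s)\ne f_{k'}(v,s)$.*

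*(b) For every belief $P$,*

$$\sum_kP_k\int(\Pi e_k-\Pi P)_{\chi(v,\Pi P)}\,d\mu_k\ge0.\tag{2.1}$$

Part (a) says that tastes are rich and that types are informative at each relevant taste. Part (b) says that following one's taste does not systematically select actions with disappointing common values. It holds with equality whenever the marginal distribution of tastes is the same in all states. With two states and two actions, it also holds if the relative taste for an action is stochastically higher in the state that favors that action.

GPR's model with identically distributed tastes satisfies both assumptions, with $f_k(v,s)=q_{sk}$, the probability of signal $s$ in state $k$.

## 3 Optimal choice behavior: two welfare bounds

Put $\bar v_a=\max\{v_a-\max_bv_b,\,-1\}$. Replacing $v$ by $\bar v$ changes no optimal choice at any belief, because the entries of $\Pi$ lie in $(0,1)$. We may therefore work with the bounded payoff $U^t=\bar v^t_{a^t}+\Pi_{a^t\theta}$. Define

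$$W_k(P)=\int w(\bar v,\Pi P)\,d\mu_k,\qquad W(P)=\sum_kP_kW_k(P),$$

$$V(P)=\sup_b\sum_kP_k\int\sum_ab_a(z)(\bar v_a+\Pi_{ak})\,d\mu_k.$$

The supremum is over measurable rules $b$ from types to lotteries over actions. Continuous rules give the same supremum, since they are dense among such rules in $L^1(\sum_k\mu_k)$. Both $V$ and $W$ are continuous.

**Lemma 1.** *Under Assumptions 1 and 3, $V(P)\ge W(P)$, with strict inequality unless $P$ is degenerate.*

*Proof.* The rule $\chi(v,\Pi P)$ earns $W(P)$ plus the left side of (2.1). It suffices to show that this rule is not optimal when $P$ gives positive weight to two states $k,k'$.

Let $v^*_a=1-(\Pi P)_a$. Then $v^*\in(0,1)^A$, and an agent with taste $v^*$ and belief $P$ is indifferent among all actions. Choose $s$ with $f_k(v^*,s)\ne f_{k'}(v^*,s)$. For $v$ near $v^*$, the type $(v,s)$ has positive density under $P$ and induces a posterior $r(v)$ that is continuous in $v$. Moreover $r(v^*)\ne P$.

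By admissibility, some action $a$ is strictly suboptimal for taste $v^*$ at belief $r(v^*)$. It remains so for $v$ at $r(v)$ throughout a neighborhood of $v^*$. This neighborhood contains a nonempty open set on which $\chi(v,\Pi P)=a$, and that set has positive $F$-measure. $\square$

The upper bound on welfare comes from hindsight.

**Lemma 2.** *For every process and every $t$, $\ EU^t\le E\,w(\bar v^t,\Pi P^\infty)$.*

*Proof.* The action $a^t$ is part of the infinite history, so $E\,\Pi_{a^t\theta}=E(\Pi P^\infty)_{a^t}$. Hence $EU^t=E[\bar v^t_{a^t}+(\Pi P^\infty)_{a^t}]$, and the expression in brackets is at most $w(\bar v^t,\Pi P^\infty)$. $\square$

The lemma does not require $P^\infty$ to be the correct belief conditional on $v^t$. Additive separability lets us condition the common value on the history while leaving the taste untouched.

## 4 Convergence

**Theorem 1.** *Under Assumptions 1–3, $P^t\to e_\theta$ almost surely in every equilibrium.*

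*Proof.* Let $\bar U_T=T^{-1}\sum_{t\le T}EU^t$. Fix $n$. For each of the finitely many histories $h^n$, choose a continuous rule whose value at $P^n$ is within $1/n$ of $V(P^n)$. Every agent $t\ge n$ could use this rule. Assumption 2 and bounded convergence give

$$\liminf_T\bar U_T\ge EV(P^n)-1/n.$$

The functions $P\mapsto w(\bar v,\Pi P)$ share a Lipschitz constant. Applying Assumption 2 on a finite net of beliefs, we obtain

$$\sup_P\Big|\frac1T\sum_{t\le T}w(\bar v^t,\Pi P)-W_\theta(P)\Big|\to0\quad\text{in probability}.\tag{4.1}$$

By Lemma 2, $\limsup_T\bar U_T\le EW_\theta(P^\infty)=EW(P^\infty)$.

Letting $n\to\infty$ yields $EV(P^\infty)\le EW(P^\infty)$. By Lemma 1, $P^\infty$ is almost surely degenerate. Since it is the conditional distribution of $\theta$, it equals $e_\theta$. $\square$

The proof is unchanged if Assumption 2 holds only along some fixed infinite sequence of agents, however sparse.

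**Corollary 1.** *Let Assumptions 1 and 3 hold, and let each type have distribution $\mu_k$ in state $k$. Beliefs converge to the truth under either of the following conditions.*

*(i) In each state, the sequence of types is stationary and ergodic.*

*(ii) In each state, $\mathrm{Cov}(g(z^t),g(z^{t'}))\to0$ as $t'\to\infty$, for every $t$ and every bounded continuous $g$.*

*Proof.* Case (i) follows from the ergodic theorem. For (ii), take a countable family $g_1,g_2,\dots$ of bounded continuous functions that determines weak convergence. Choose $t_1<t_2<\cdots$ so that $|\mathrm{Cov}(g_m(z^{t_i}),g_m(z^{t_j}))|\le1/j$ in every state, for all $i,m<j$. Chebyshev's inequality gives Assumption 2 along this sequence. $\square$

## 5 Dynamics

We now place no restriction on the process. We compare it with an independent *reference model*, given by a taste distribution $F$ and a matrix $Q=(q_{sk})$ of signal probabilities. The agents continue to use the true process.

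**Assumption 4.** *The distribution $F$ has a density that is bounded away from zero on $[0,1]^A$. Under $F$, each difference $v_a-v_b$ with $a\neq b$ has a bounded density. The columns of $Q$ are distinct.*

From here on, $c$, $C$ and the constants implicit in $O(\cdot)$ are positive and depend only on $(\Pi,F,Q)$. Their values may change from line to line.

Let $\sigma_a(y)=F\{v:\chi(v,y)=a\}$ be the reference demand for action $a$ at common values $y$.

**Definition 1.** *The discrepancy at date $T$ is $X_T=D_T/T\in[0,1]$, where*

$$D_T=\max_{t\le T}\ \sup_{y,a,s}\Big|\#\{i\le t:\chi(v^i,y)=a,\ s^i=s\}-t\,\sigma_a(y)\,q_{s\theta}\Big|.$$

The discrepancy depends only on the state and the types, so it can be estimated without finding an equilibrium. It is measurable because rational $y$ give the same supremum.

The main step is that beliefs cannot stay still for long relative to the discrepancy.

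**Lemma 3.** *Under Assumptions 1 and 4 there is $M\ge2$, depending only on $(\Pi,F,Q)$, with the following property. Fix $T$ and $d\ge1$, and let $Z^t=E[(D_T-d)_+\mid h^t]$. Suppose that at history $h^t$ we have $u=u(P^t)>0$ and $Z^t\le du$, and that $n=\lceil Md/u\rceil$ satisfies $t+n-1\le T$. Then*

$$E\big[\|P^{t+n}-P^t\|\mid h^t\big]\ge u/M.$$

*Proof.* See Appendix.

To see the orders of magnitude, note that a signal is worth about $u^2$ when the remaining uncertainty is $u$. A block of $n$ agents therefore gains about $nu^2$. A discrepancy of $d$ can account for only about $du$ of this gain. By the hindsight argument, the rest must appear as movement in the public belief. Such movement uses up a bounded concave function of beliefs, and this leads to the main bound.

**Theorem 2.** *Under Assumptions 1 and 4, for every process, every equilibrium and every $T$,*

$$\mathrm{err}_T\le C\big(\kappa(X_T)+1/T\big).$$

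*Proof.* See Appendix.

For $p\ge1$ we have $(x-\varepsilon)_+\le x^p/\varepsilon^{p-1}$, and so

$$\kappa(X)\le\|X\|_p^{p/(p+1)}.\tag{5.1}$$

A stronger conclusion holds when dependence is limited in the following sense. Say that $v^1,\dots,v^T$, each with distribution $F$, have *dependence index* $p\in[1,T]$ if

$$E\prod_{t\le T}g_t(v^t)\le\prod_{t\le T}\Big(\int g_t^p\,dF\Big)^{1/p}\quad\text{for all measurable }g_t\ge0.$$

Independent tastes have index $1$. By Hölder's inequality, $m$-dependent tastes have index $\min\{m+1,T\}$.

**Corollary 2.** *Let Assumptions 1 and 4 hold. Suppose that signals are conditionally independent draws from $Q$, and that tastes are independent of the state and the signals, with dependence index $p$. Then $\kappa(X_T)$ and $\mathrm{err}_T$ are both at most*

$$C\sqrt{\frac pT\log\frac{2T}p}.$$

*Proof.* See Appendix.

Chen et al. (2015, Theorem 1) prove that jointly Gaussian vectors satisfy the index inequality whenever their joint covariance matrix is at most $p$ times its block-diagonal part. Suppose then that tastes are stationary Gaussian, with $\mathrm{Cov}(v^t,v^{t+j})=r_j\Sigma$, $r_0=1$ and $\Sigma$ nonsingular. We may take $p$ to be the largest eigenvalue of $(r_{|i-j|})_{i,j\le T}$, which is at most $2\sum_{j=0}^{T-1}|r_j|$. This gives the following upper bounds.

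| Correlation of tastes | Order of the bound on the error |
|---|---|
| $\sum_j\lvert r_j\rvert<\infty$ | $\sqrt{\log T/T}$ |
| $r_j=O(j^{-\gamma})$, $0<\gamma<1$ | $T^{-\gamma/2}\sqrt{\log T}$ |
| $r_j=r>0$ for all $j\ge1$ | $\sqrt{r\log(2/r)}$ as $T\to\infty$ |

Polynomial rates are to be expected, since agents respond less to their signals as public information improves (Vives, 1993).

## 6 Fads and cascades

Let $X$ be a random variable in $[0,1]$. Let $\mathcal E(X)$ be the supremum of $\mathrm{err}_\infty$ over all processes, and their equilibria, for which $\limsup_TX_T$ is first-order stochastically dominated by $X$.

**Theorem 3.** *Let Assumptions 1 and 4 hold, and let all entries of $Q$ be positive. For every $X$,*

$$c\,\kappa(X)\le\mathcal E(X)\le C\,\kappa(X).$$

*If $\kappa(X)>0$, the lower bound is attained by a process with the following properties.*

*(i) The prior is uniform on states 1 and 2. Signals are conditionally independent draws from $Q$, tastes are independent of the state and the signals, and agents observe only the history and their own types.*

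*(ii) With probability at least $1/2$ there is a finite date after which no action depends on a signal and the public belief is constant.*

*(iii) For all $T$, $\ \kappa(X_T)\le C\big(\kappa(X)+\sqrt{\log(2T)/T}\big)$.*

*Proof.* See Appendix.

In particular, a bound $X$ on the long-run discrepancy guarantees complete learning if and only if $X=0$ almost surely. By (iii), Theorem 2 is also tight for these processes at every date with $\log(2T)/T\le\kappa(X)^2$. The exponents in (5.1) are attained when $X$ equals $2\varepsilon$ with probability $\varepsilon$ and is zero otherwise.

The construction explains the square in (1.1). A fad first produces a history that looks like evidence for state 1, whatever the true state. When the public belief in state 2 has fallen to about $\varepsilon$, at most a fraction of order $\varepsilon$ of agents are close enough to indifference to use their signals. From then on the fad makes exactly these tastes more common.

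An agent with such a taste suspects a fad and discounts the history. This moves her away from indifference, so she ignores her signal. Moving the beliefs of a fraction $\varepsilon$ of agents by a multiple of $\varepsilon$ requires an expected displacement of tastes of order only $\varepsilon^2$. The fad leaves market shares unchanged, so the suspicion is never dispelled.

## 7 Extensions

### 7.1 Private values: a permanent common shock

The process in Theorem 3 is not stationary. The next example shows that learning can also fail under the simplest kind of positive correlation, however weak.

**Proposition 1.** *For every small $\delta>0$ there is a model with two states, two actions and two signals that has the following properties. Tastes are exchangeable and independent of the state and the signals, and all of GPR's assumptions other than independence of tastes hold. For $t\ne t'$ and $|g|\le1$, we have $0\le\mathrm{Cov}(g(v^t),g(v^{t'}))\le\delta^2$. With probability at least $1/4$, $P_1^t\in[1/6,5/6]$ for all $t$.*

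*Proof.* Let the prior be uniform, let $\Pi_{ak}$ be $3/4$ if $a=k$ and $1/4$ otherwise, and let each signal match the state with probability $2/3$. An agent chooses action 1 when her belief in state 1 exceeds $x=v_2-v_1+1/2$. Let the $v^t_1$ be standard normal and independent of each other and of the thresholds $x^t$.

Put $\gamma=3\delta/\log4$. Let $G$ be a measure of mass $1-\delta$ with a positive density on $\mathbb R$ that equals $\gamma/(x(1-x))$ on $[1/11,10/11]$. Draw a fair sign $\zeta$. Given $\zeta$, the thresholds are independent with distribution $G+\delta H_\zeta$, where $H_+$ is uniform on $(-2,-1)$ and $H_-$ is uniform on $(2,3)$. The covariance in the statement is the variance of $E[g\mid\zeta]$, which lies in $[0,\delta^2]$.

Agents with $x\notin[0,1]$ have a dominant action. The others learn nothing from their tastes, since the density of $x$ on $[0,1]$ does not depend on $\zeta$. Suppose the public odds $o$ of state 1 lie in $[1/5,5]$. Agents follow their signals exactly when $x/(1-x)\in(o/2,2o)$, which has probability $\gamma\log4=3\delta$. Changing the state from 2 to 1 thus raises the probability of action 1 by $\delta$. So does changing $\zeta$ from $-$ to $+$.

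Up to and including the first date at which the odds leave $[1/5,5]$, the hypotheses $(\theta,\zeta)=(1,-)$ and $(2,+)$ therefore have equal likelihoods. The odds equal $(1+L)/(1+L')$, where $L$ and $L'$ are the likelihood ratios of $(1,+)$ and $(2,-)$ against $(2,+)$. Under $(2,+)$ these are nonnegative martingales starting at 1, so each ever exceeds 4 with probability at most $1/4$. Hence the odds never leave the interval with probability at least $1/2$ under $(2,+)$, and with the same probability under $(1,-)$. $\square$

### 7.2 Private values: negative correlation with the state

Assumption 3(b) cannot be dropped. In the preceding example, set $\zeta=-$ in state 1 and $\zeta=+$ in state 2. Types are now conditionally independent and identically distributed, and Assumptions 1, 2 and 3(a) hold. At the prior, action 1 has the same probability in both states. The public belief therefore never moves.

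### 7.3 Observing only market shares

Suppose that agent $t$ knows her position and her type, and sees the vector $x_{t-1}$ of market shares among her predecessors. She need not see the history, so the agents need not share a belief martingale. The two welfare bounds still apply.

**Theorem 4.** *Under Assumptions 1–3, in every equilibrium of this model, the fraction of the first $T$ agents who choose the action that is best for them in the true state converges to one in probability.*

*Proof.* See Appendix.

## 8 Conclusion

In the environment of GPR, learning depends on the predictability of aggregate frequencies and does not require independence. When the frequencies are predictable and satisfy Assumption 3, no pattern of dependence prevents learning. When they are not predictable, and the reference model is regular with no signal excluding a state, the worst long-run error is of the order of $\kappa$ evaluated at the size of the aggregate shock. This functional weighs rare large shocks far more heavily than their expected size would suggest.

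Theorem 3 concerns the worst case. We have not shown that the Gaussian rates in Section 5 are attained, and a particular process may permit complete learning despite a permanent shock. Determining which processes do so remains open.

## A Appendix

Let $\Omega(y)=\int[w(v,y)-w(v,0)]\,dF$ be the surplus function, and put

$$B(y',y)=\Omega(y')-\Omega(y)-\sigma(y)\cdot(y'-y).$$

Since $w(v,\cdot)$ is convex and piecewise linear,

$$w(v,y')-w(v,y)=\int_0^1(y'-y)_{\chi(v,\,y+\lambda(y'-y))}\,d\lambda.\tag{A.1}$$

**Lemma 4.** *Under Assumptions 1 and 4:*

*(i) There is $L>0$ such that $\|\sigma(y')-\sigma(y)\|\le L\|y'-y\|$ and $B(y',y)\le L\|y'-y\|^2$ for all $y,y'$.*

*(ii) $B(\Pi P',\Pi P)\ge c\|P'-P\|^2$ for all beliefs $P,P'$.*

*(iii) For every belief $P$ there is a signal $s$ with $\bar q=\sum_kP_kq_{sk}\ge c$ whose posterior $\rho_k=P_kq_{sk}/\bar q$ satisfies $c\,u(P)\le\|\rho-P\|\le C\,u(P)$.*

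*Proof.* (i) If $\chi(v,y)\ne\chi(v,y')$, then some $v_a-v_b$ with $a\ne b$ is within $2\|y'-y\|$ of $y_b-y_a$. The bounded densities give the first inequality. Integrating (A.1) against $F$ gives the second.

(ii) Write $y=\Pi P$ and $y'=\Pi P'$. Then $B(y',y)$ is the $F$-integral of the nonnegative loss $w(v,y')-(v+y')_{\chi(v,y)}$. Let $a$ and $b$ index the smallest and largest coordinates of $y'-y$, and let $\omega\le2$ be the difference between these coordinates. Admissibility gives $\omega\ge c\|P'-P\|$, and we may assume $\omega>0$.

Choose $\eta>0$ such that all entries of $\Pi$ lie in $[2\eta,1-2\eta]$. Consider the tastes $v_j=1-y_j+x_j$ with

$$x_b\in(0,\eta),\qquad x_a-x_b\in(0,\eta\omega/2),\qquad x_j\in(-\eta,0)\ \text{ for }j\ne a,b.$$

They form a subset of $[0,1]^A$ of volume $\eta^A\omega/2$. Each chooses $a$ at $y$, and loses at least $\omega/2$ by doing so at $y'$. Hence $B(y',y)\ge c\omega^2$.

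(iii) Let $k^*$ and $k$ be the most likely and second most likely states, and let $u=u(P)$. The columns of $Q$ are distinct probability vectors, so some $s$ has $q_{sk^*}-q_{sk}\ge c$. Then $\bar q\ge c/K$, and

$$\bar q\,\|\rho-P\|=\sum_jP_j|q_{sj}-\bar q|.$$

The sum is at least $P_k(q_{sk^*}-q_{sk})\ge cu/K$. It is at most $2u$, because $|q_{sk^*}-\bar q|\le u$. $\square$

*Proof of Lemma 3.* All expectations are conditional on $h^t$, and the constants below do not depend on $M$. Write $P=P^t$, $y=\Pi P$, $D=D_T$ and $J=E\|P^{t+n}-P\|$. Take $s$ and $\rho$ from Lemma 4(iii), and let $y'=\Pi\rho$.

We end the block early if observed demand departs from its reference level. Let

$$\xi_j=\sum_{i=t}^{t+j-1}\big(e_{a^i}-\sigma(y)\big).$$

Let $N$ be the first $j\le n$ with $\|\xi_j\|\ge un$, and let $N=n$ if there is none. Put $I=\{t,\dots,t+N-1\}$, $\xi=\xi_N$ and $P'=P^{t+N}$. Whether $i\in I$ is determined by $h^i$. Also $\|\xi\|\le un+2\le2un$, and optional sampling gives $E\|P'-P\|\le J$.

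On any interval of agents within $\{1,\dots,T\}$, the counts in Definition 1 are within $2D$ of their reference values. With (A.1), this gives, on every sample path and for all $x,x',\pi\in\mathbb R^A$,

$$\sum_{i\in I:\,s^i=s}\pi_{\chi(v^i,x)}=Nq_{s\theta}\,\sigma(x)\cdot\pi+O(D\|\pi\|),\tag{A.2}$$

$$\sum_{i\in I:\,s^i=s}[w(v^i,x')-w(v^i,x)]=Nq_{s\theta}[\Omega(x')-\Omega(x)]+O(D\|x'-x\|).\tag{A.3}$$

These estimates hold for every signal, so they may also be summed over signals.

All error terms will be bounded by multiples of $Y=D(u+\|e_\theta-P\|)$. We have $E\|e_\theta-P\|=2(1-\sum_kP_k^2)\le4u$ and $D\le d+(D-d)_+$. Therefore

$$EY\le5du+3Z^t\le8du.\tag{A.4}$$

*Step 1: the value of a signal.* Write $U^i(a)=v^i_a+\Pi_{a\theta}$ and $c^i=\chi(v^i,y)$. Let $b^i=\chi(v^i,y')$ if $s^i=s$, and $b^i=c^i$ otherwise. Each of $a^i,b^i,c^i$ is optimal at some belief, so their payoff differences are bounded. For every $x$,

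$$U^i(\chi(v^i,x))=w(v^i,x)+(\Pi e_\theta-x)_{\chi(v^i,x)}.$$

Since $\|y'-y\|\le Cu$, (A.2) and (A.3) give $\sum_I[U^i(b^i)-U^i(c^i)]=N\gamma_\theta+O(Y)$, where

$$\gamma_k=q_{sk}\big[\Omega(y')-\Omega(y)+\sigma(y')\cdot(\Pi e_k-y')-\sigma(y)\cdot(\Pi e_k-y)\big].$$

By Lemma 4, $|\gamma_k|\le Cu$ and $P\cdot\gamma=\bar qB(y',y)\ge cu^2$. Conditioning on the stopped history gives $E[N\gamma_\theta]=E[N\,P'\cdot\gamma]$. Hence

$$E\sum_I[U^i(b^i)-U^i(c^i)]\ge cu^2EN-CunJ-Cdu.\tag{A.5}$$

*Step 2: hindsight.* Let $R=\sum_I[w(v^i,y)-v^i_{a^i}-y_{a^i}]\ge0$. By (A.2),

$$\sum_I[U^i(a^i)-U^i(c^i)]=-R+(\Pi e_\theta-y)\cdot\xi+O(Y).$$

The stopped history determines $\xi$. The middle term therefore has expectation $E[\Pi(P'-P)\cdot\xi]\le2unJ$.

Agent $i$ knows whether $i\in I$ and could choose $b^i$. Thus $E\sum_I[U^i(a^i)-U^i(b^i)]\ge0$. With (A.4) and (A.5), this gives

$$E[u^2N+R]\le C(unJ+du).\tag{A.6}$$

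*Step 3: early stopping.* For any $x\in\mathbb R^A$ we have $v^i_{a^i}+y_{a^i}+x_{a^i}\le w(v^i,y+x)$. Summing over $I$ and using (A.3) and Lemma 4(i),

$$R\ge x\cdot\xi-NB(y+x,y)-CD\|x\|\ge x\cdot\xi-Ln\|x\|^2-CD\|x\|.$$

If $N<n$, then $\|\xi\|\ge un$. The choice $x_a=\frac u{2L}\,\mathrm{sign}(\xi_a)$ then gives $R\ge u^2n/(4L)-CY$. If $N=n$, we use $R\ge0$. In both cases $u^2N+R\ge cu^2n-CY$.

By (A.4) and (A.6), $u^2n\le C_1(unJ+du)$ for some constant $C_1$. Take $M=\max\{2,2C_1\}$. Then $C_1du\le u^2n/2$, and so $J\ge u/(2C_1)\ge u/M$. $\square$

**Lemma 5.** *Let $\psi(P)=\sum_k\sqrt{P_k}-1$. Then $\psi$ is concave and $0\le\psi\le\sqrt{Ku}$. If a random belief $P'$ has mean $P$ and $E\|P'-P\|\ge u(P)/M>0$, then*

$$\psi(P)-E\psi(P')\ge\alpha\sqrt{u(P)},\qquad\alpha=\frac1{32M^2K^2}.$$

*Proof.* The first assertion is elementary. Write $u=u(P)$. The coordinates of $P'-P$ sum to zero, so some state $k$ other than the most likely one has $E|P'_k-P_k|\ge u/(2MK)$. For this state $0<P_k\le u$. By the Cauchy–Schwarz inequality,

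$$(E|P'_k-P_k|)^2\le E\big(\sqrt{P'_k}+\sqrt{P_k}\big)^2\,E\big(\sqrt{P'_k}-\sqrt{P_k}\big)^2\le8P_k^{3/2}\big(\sqrt{P_k}-E\sqrt{P'_k}\big).$$

Coordinate $k$ thus contributes at least $\alpha\sqrt u$. The other coordinates contribute nonnegative amounts by Jensen's inequality. $\square$

*Proof of Theorem 2.* Assume $T\ge2$. Let $\varepsilon=\kappa(X_T)+1/T$ and $d=\varepsilon T\ge1$, and define $Z^t$ as in Lemma 3. By (1.1),

$$EZ^t=T\,E(X_T-\varepsilon)_+\le d^2/T.$$

Let $\eta=\alpha/(6\sqrt K)$ and $\Lambda=2M/\eta$. Call date $t$ *active* if $u(P^t)\ge\Lambda d/t+Z^t/d$. For every $t\le T$,

$$E\big[t\,u(P^t)\,\mathbf 1\{t\text{ inactive}\}\big]\le(\Lambda+1)d.\tag{A.7}$$

Divide time into consecutive blocks, beginning at date 1. A block that starts at an inactive date has length 1. A block that starts at an active date $t$ has length $n=\lceil Md/u\rceil$, where $u=u(P^t)$. In this case $n\le2Md/u\le\eta t$. Keep only the blocks that start at dates $t\le T/2$, and let $\mathcal B$ be the set of their active starting dates. Lemma 3 applies at each date in $\mathcal B$.

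Consider $\Psi_t=t^{3/2}\psi(P^t)$, and note that $(1+x)^{3/2}\le1+3x$ on $[0,1]$. For an active block, Lemmas 3 and 5 give

$$E[\Psi_{t+n}\mid h^t]-\Psi_t\le t^{3/2}\sqrt u\,(3\eta\sqrt K-\alpha)\le-\tfrac\alpha2\,t\sqrt d,$$

where the last step uses $u\ge d/t$. For an inactive block, concavity gives

$$E[\Psi_{t+1}\mid h^t]-\Psi_t\le3\sqrt{Kt\,u(P^t)}.$$

The endpoints of the blocks are bounded stopping times, $\Psi\ge0$, and $\Psi_1\le\sqrt K$. Summing over blocks, and using (A.7) and Jensen's inequality, we obtain

$$\tfrac\alpha2\sqrt d\;E\sum_{t\in\mathcal B}t\le\sqrt K+3T\sqrt{K(\Lambda+1)d}.$$

Hence $E\sum_{t\in\mathcal B}t\le CT$.

Finally consider $\sum_{i\le T/2}i\,u(P^i)$. By (A.7), inactive blocks contribute at most $CdT$ to its expectation. Since $u(P^i)$ is a supermartingale, an active block starting at $t$ contributes at most $2t\,nu\le4Mdt$ in conditional expectation. Thus

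$$\sum_{i\le T/2}i\,\mathrm{err}_i\le CdT.$$

As $\mathrm{err}_i\ge\mathrm{err}_T$ for $i\le T$, we conclude that $\mathrm{err}_T\le Cd/T=C\varepsilon$. $\square$

*Proof of Corollary 2.* Condition on $\theta$. Fix a Borel set $G$ of tastes and a signal $s$, and let $\Delta_i=\mathbf 1\{v^i\in G,s^i=s\}-F(G)q_{s\theta}$. Integrate out the signals, and apply the index inequality, Jensen's inequality and Hoeffding's (1963) lemma. For $t\le T$ and real $\lambda$ this gives

$$E\exp\Big(\lambda\sum_{i\le t}\Delta_i\Big)\le\big(Ee^{p\lambda\Delta_1}\big)^{t/p}\le e^{Tp\lambda^2/8}.$$

With $r=p/T$, it follows that $\Pr(|\sum_{i\le t}\Delta_i|>\varepsilon T)\le2e^{-2\varepsilon^2/r}$.

Take $\varepsilon^2=Ar\log(2/r)$. Then $\varepsilon^2\ge r\ge1/T$, and we may assume $\varepsilon\le1$. Each set $\{\chi(\cdot,y)=a\}$ is defined by thresholds on the $A-1$ differences $v_a-v_b$. Round each threshold up and down to a grid of $\varepsilon$-quantiles of that difference. This places the set between two members of a fixed family of $O(\varepsilon^{1-A})$ sets, and the $F$-measures of the two differ by at most $A\varepsilon$. Also round $t$ down to a multiple of $\lceil\varepsilon T\rceil$. A union bound gives

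$$\Pr(X_T>C\varepsilon)\le C\varepsilon^{-A}(r/2)^{2A}\le C\varepsilon^{3A}\le C\varepsilon^2.$$

Since $X_T\le1$, we get $\kappa(X_T)\le C\varepsilon$. Theorem 2 completes the proof. $\square$

*Proof of Theorem 3.* For the upper bound, let $\varepsilon>\kappa(X)$. Fatou's lemma gives $\limsup_TE(X_T-\varepsilon)_+\le E(X-\varepsilon)_+<\varepsilon^2$. Hence $\kappa(X_T)\le\varepsilon$ for large $T$, and Theorem 2 applies.

For the lower bound, let $\kappa=\kappa(X)>0$, so that $E(X-\kappa)_+=\kappa^2$ and $\kappa\le1$. Put $\varepsilon=c_0\kappa$, where $c_0$ is a small constant chosen below. Use the prior and signals described in (i). *Odds* will mean the odds of state 2 against state 1. Choose $\ell>1$ with $q_{s2}/q_{s1}\in[1/\ell,\ell]$ for all $s$.

Call a taste *decided* on a closed interval of odds if one action is uniquely optimal throughout the interval. We use three facts.

- Outside an $F$-null set, which we ignore, a taste has at most $A-1$ odds at which its optimal action is not unique.
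- The tastes that are undecided on $[o_1,o_2]$ have $F$-measure at most $C\min\{o_2,1/o_1\}$, because taste differences have bounded densities.
- The set $\mathcal D_a$ of tastes for which $a$ is uniquely optimal at every belief has positive $F$-measure. We call these tastes *dominant*.

*The benchmark.* Consider the model with independent tastes drawn from $F$, and let $o(h)$ be its public odds after history $h$. Each action multiplies these odds by a factor in $[1/\ell,\ell]$. Let $\tau$ be the first date at which $o(h^t)\le\varepsilon$. By Theorem 1, $\tau$ is almost surely finite in state 1. At that date $o(h^\tau)\in[\varepsilon/\ell,\varepsilon]$.

*The fad.* Independently of the state and the signals, draw $X$ and an event $\Phi\subseteq\{X>\kappa\}$ of probability $\min\{\varepsilon/2,\Pr(X>\kappa)\}$. Put

$$\beta=\frac{\Pr(\Phi)}{1-\Pr(\Phi)}\le\varepsilon,\qquad\bar X=E[X\mid\Phi].$$

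Either $\Pr(\Phi)=\varepsilon/2$, or $E[X\mathbf 1_\Phi]\ge\kappa^2$. In both cases

$$\beta\bar X\ge\varepsilon\kappa/2.\tag{A.8}$$

Let $H=5\ell^2$ and require $c_0\le H^{-A}$. The intervals

$$I_0=[0,2\ell\varepsilon],\qquad I_j=[H^j\varepsilon/(2\ell),\,2\ell H^j\varepsilon]\quad(j=1,\dots,A)$$

are disjoint, so every taste $v$ is decided on at least one of them. Let $j(v)$ be the least such index, and let $a^*(v)$ be the optimal action on $I_{j(v)}$. Set $g(v)=1$ if $j(v)=0$, and $g(v)=H^{j(v)}\varepsilon/\beta\ge1$ otherwise.

By the second fact and (A.8), the measure $(g-1)F$ has total mass at most $C\varepsilon^2/\beta\le2Cc_0\bar X$. Choose $c_0$ so that this is at most $\bar X\min_aF(\mathcal D_a)$. Let $\nu_a$ be the restriction of $(g-1)F$ to $\{a^*=a\}$, and let $|\nu_a|$ be its mass.

*The tastes.* Draw independent provisional tastes $\tilde v^t$ from $F$. Outside $\Phi$, set $v^t=\tilde v^t$. On $\Phi$, draw independent fictitious signals from the distribution of state 1. Run the benchmark with the provisional tastes and the fictitious signals, obtaining actions $\tilde a^t$, odds $\tilde o^t$ and a finite stopping date $\tilde\tau$. Keep each provisional taste except in the following two cases.

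1. If $t<\tilde\tau$ and $\tilde v^t$ is undecided on $[\tilde o^t/(2\ell),2\ell\tilde o^t]$, replace it by a draw from $F$ conditioned on $\mathcal D_{\tilde a^t}$.
2. If $t\ge\tilde\tau$ and $\tilde v^t\in\mathcal D_a$, replace it by a draw from $\nu_a/|\nu_a|$ with probability $X|\nu_a|/(\bar XF(\mathcal D_a))$. This probability is at most $X$.

All replacements use fresh randomness. The resulting tastes are independent of the state and the real signals.

*The equilibrium.* We claim that agents almost surely use the benchmark strategy before $\tau$ and choose $a^*(v^t)$ from $\tau$ on. Suppose this holds for the agents before $t$.

On $\Phi$, the real history equals the fictitious one until $\tau$, whatever the state and the signals. From $\tau$ on, the action of agent $i$ is $a^*(v^i)=a^*(\tilde v^i)$, both on $\Phi$ and outside it. Consequently, given $\Phi$, the history is independent of $(\theta,X)$ and has the same distribution as it does given $\Phi^c$ and state 1.

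Given $h^t$, the hypotheses $(\Phi^c,1)$, $(\Phi^c,2)$, $(\Phi,1)$ and $(\Phi,2)$ therefore have probabilities in the ratio $1:o:\beta:\beta$, where $o=o(h^{\min\{t,\tau\}})$. An agent with a dominant taste behaves as claimed. Any other agent has posterior odds

$$\frac{q_{s2}}{q_{s1}}\cdot\frac{o+\beta g_t(v)}{1+\beta g_t(v)},\tag{A.9}$$

where $g_t$ is the density of her taste with respect to $F$, given $\Phi$ and $h^t$.

Before $\tau$ we have $\beta\le\varepsilon<o$. If her taste is undecided on $[o/(2\ell),2\ell o]$, then $g_t=0$ and (A.9) is her benchmark posterior. If it is decided, then $g_t=1$, and both (A.9) and her benchmark posterior lie in that interval. In either case she takes the benchmark action.

From $\tau$ on, averaging the replacement probability over $X$ shows that $g_t=g$ on non-dominant tastes. Since $o,\beta\le\varepsilon$ and $H^A\varepsilon\le1$, the odds (A.9) lie in $I_{j(v)}$ for every signal. She therefore chooses $a^*(v)$. Ties have probability zero, so the claim holds in every equilibrium.

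*The error.* In state 1, $\tau$ is almost surely finite. From then on the public odds equal $(o+\beta)/(1+\beta)\in[\varepsilon/(2\ell),2\varepsilon]$. This proves (ii) and gives $\mathrm{err}_\infty\ge\varepsilon/(8\ell)$.

*The discrepancy.* Let $\tilde X_T$ be the discrepancy of the provisional tastes paired with the real signals. Let $N_T$ be the number of replacements up to $T$. Then $X_T\le\tilde X_T+N_T/T$. The strong law of large numbers, with the rounding argument of Corollary 2, gives $\tilde X_T\to0$ almost surely. Replacements of the first kind are finite in number, and those of the second kind have long-run frequency at most $X$. Hence $\limsup_TX_T\le X$ almost surely, which establishes the lower bound.

For (iii), let $\delta_T=\sqrt{\log(2T)/T}$. Corollary 2 bounds both $\kappa(\tilde X_T)$ and the benchmark error at $T$ by $C\delta_T$. Given $\Phi$, the probability of a replacement of the first kind at $t$ is at most $C\,E\min\{\tilde o^t,1/\tilde o^t\}\le C\delta_t$. Given $X$ and $\Phi$, the number of replacements of the second kind is dominated by a binomial variable with parameters $T$ and $X$. Therefore $Y=(N_T/T-X)_+$ satisfies $EY\le C\varepsilon\delta_T$.

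By (1.1), $\kappa$ is monotone and subadditive, and $\kappa(Y)\le\sqrt{EY}$. Thus

$$\kappa(X_T)\le\kappa(\tilde X_T)+\kappa(X)+\sqrt{EY}\le C\big(\kappa(X)+\delta_T\big).\qquad\square$$

*Proof of Theorem 4.* Let $\bar U_T$ be as in Theorem 1, and let $U^*=EW_\theta(e_\theta)$. Let $\mathcal N$ be the weakly compact set of distributions of a pair (state, vector of shares) whose first marginal is the prior. Let $\nu_T\in\mathcal N$ be the distribution of $(\theta,x_T)$.

For a continuous map $\phi$ from shares to beliefs, and a Lipschitz map $b$ from shares and types to lotteries over actions, define

$$H_\phi(\nu)=E_\nu\big[W_\theta(\phi(x))+x\cdot\Pi(e_\theta-\phi(x))\big],$$

$$G_b(\nu)=E_\nu\int\sum_ab_a(x,z)(\bar v_a+\Pi_{a\theta})\,\mu_\theta(dz).$$

Both are continuous on $\mathcal N$. For every belief $P$ we have $U^t\le w(\bar v^t,\Pi P)+(\Pi e_\theta-\Pi P)_{a^t}$. Take $P=\phi(x_T)$, average over $t\le T$, and use (4.1). This gives

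$$\bar U_T\le H_\phi(\nu_T)+o(1).\tag{A.10}$$

Let $P_\nu(x)$ be the posterior given $x$ under $\nu$. Approximation in $L^1$ yields

$$\inf_\phi H_\phi(\nu)\le E_\nu W(P_\nu(x)),\qquad\sup_bG_b(\nu)=E_\nu V(P_\nu(x)).$$

If $P_\nu$ is almost surely degenerate, the supremum is $U^*$. Otherwise it strictly exceeds the infimum, by Lemma 1.

Fix $\delta>0$. By compactness there are $\gamma>0$ and finitely many pairs $(\phi,b)$ such that, at each $\nu\in\mathcal N$, one of the pairs satisfies

$$G_b(\nu)>\min\{U^*-\delta,\ H_\phi(\nu)+2\gamma\}.\tag{A.11}$$

Let $T'=\lceil(1+\eta)T\rceil$. For $T<t\le T'$ we have $\|x_{t-1}-x_T\|\le2\eta$. These agents could all use the rule $b$ that (A.11) assigns to $\nu_T$. Assumption 2 holds for averages over $(T,T']$, uniformly in the share argument because $b$ is Lipschitz. Their average expected payoff is therefore at least $G_b(\nu_T)-C'\eta-o(1)$, where $C'$ depends only on the finite family of pairs.

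Choose $\eta<\delta$ with $C'\eta<\min\{\gamma,\delta\}$. By (A.10) and (A.11), for large $T$,

$$\bar U_{T'}\ge\frac T{T'}\bar U_T+\Big(1-\frac T{T'}\Big)\min\{U^*-2\delta,\ \bar U_T+\gamma\}.$$

Iterate $T\mapsto T'$, and let $m$ be the lower limit of $\bar U$ along the resulting sequence. The inequality gives $m\ge\min\{U^*-2\delta,m+\gamma\}$, so $m\ge U^*-2\delta$. Between successive terms of the sequence, $\bar U$ varies by at most $2\eta+o(1)$. Since $\delta$ is arbitrary, $\liminf_T\bar U_T\ge U^*$.

By (4.1), the average expected payoff under full information tends to $U^*$. The average expected loss relative to full information therefore tends to zero.

For $\varepsilon>0$, consider the closed set of tastes whose two best actions in state $k$ are within $\varepsilon$ of each other in payoff. Its $\mu_k$-measure tends to zero with $\varepsilon$, by absolute continuity. By Assumption 2, this measure asymptotically bounds the fraction of agents with such tastes in state $k$. Every other agent who errs loses at least $\varepsilon$. Hence the fraction of agents who err tends to zero in probability. $\square$
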